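\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Prices Can Rise in Three-Buyer Sequential Auctions:\\[.2cm] A Short Proof (with five items)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When identical items are auctioned one at a time to two fully informed buyers, equilibrium prices never rise.
Narayan, Prebet and Vetta showed that this fails for three buyers: for every tie-breaking rule, some auction with
weakly decreasing marginal valuations has non-monotonic prices at its dropout-bid equilibrium.
Their proof takes an eight-item instance found by computer and sorts the tie-breaking rules into ten classes.
We give a short proof that can be checked by hand. It uses five items and a single backward induction, in which
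only one choice made by the tie-breaking rule matters. Once two buyers are labelled to suit that choice, the prices
are $12,14,8,4,0$, in both first-price and second-price auctions.
If marginal valuations are allowed to increase, we show that one auction with three items works for all tie-breaking rules at once.
\end{abstract}

\section{Introduction}\label{sec:intro}
Identical lots sold in succession tend to fetch less as the sale goes on. Ashenfelter~\cite{Ash89} documented
this for wine, and the effect is now called the {\em declining price anomaly}~\cite{MV93}.
Gale and Stegeman~\cite{GS01} showed that strategic behaviour alone can produce it: with full information and two
multiunit-demand buyers, prices weakly decrease at the equilibrium selected by iteratively deleting weakly dominated strategies.
Ahunbay, Lucier and Vetta~\cite{ALV20} proved the analogous result for two buyers with concave valuations who do not overbid.
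Rodriguez~\cite{Rod09} constructed an equilibrium with declining prices in which a buyer acts as a monopsonist on the residual supply.

With three buyers, a loser may care who wins, so each round is an auction with externalities.
Building on the analysis of such auctions by Paes Leme, Syrgkanis and Tardos~\cite{PST12},
Narayan, Prebet and Vetta~\cite{NPV19} proved that every tie-breaking rule induces non-monotonic prices on some
three-buyer auction; see also~\cite{Nar22}. Theirs is the only earlier proof we know of.
It starts from an eight-item auction found by random search. The $12{,}288$ tie-breaking rules are then divided into
ten classes according to their choices on four critical graphs, and each class gives different values on the game tree.

\subsection{Results and Overview of the Paper}
We give a simpler proof of this theorem. Section~\ref{sec:model} sets out the model, equilibrium and tie-breaking rules
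of~\cite{NPV19} and solves three elementary kinds of round. We take only definitions from earlier work; no earlier result is used in a proof.

Section~\ref{sec:example} solves an auction with three buyers, five items and weakly decreasing marginal valuations.
Apart from final rounds, the calculation has eighteen lines, and all of them are displayed.
The utilities it computes depend on the tie-breaking rule through a single graph, so no classification of rules is needed.
Section~\ref{sec:general} deduces the theorem for every rule and any number $n\ge 3$ of buyers.
It also gives an independent three-item example, in which ties are irrelevant but marginal valuations are not decreasing.

Two ideas in the five-item proof come from~\cite{NPV19}. One is the shape of the equilibrium path: one buyer waits for the leftover supply,
while two others each wish to beat her but not one another. The other is to exchange the labels of those two buyers
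when the rule favours the wrong one. What is new is an instance small and regular enough for the remaining case analysis to disappear.
The experiments in~\cite{NPV19} detected five-item violations for three particular rules, but that paper does not exhibit or analyze them.

\section{The Model}\label{sec:model}
There are $n$ buyers and $T$ identical items, sold one per round. Buyer~$i$ has marginal value $v_i(\ell)\ge 0$ for an $\ell$th item,
and all values are commonly known. A {\em node} $x=(x_1,\dots,x_n)$ records how many items each buyer holds.
If buyer~$j$ wins the next item, play moves to the {\em child} $x+e_j$, where $e_j$ is the $j$th unit vector.

As in~\cite{ALV20}, we track the {\em forward utility} $u_i(x)$: the value buyer~$i$ gains from node $x$ onwards, less her payments
from $x$ onwards. It is zero once all items are sold. At any other node, the most that buyer~$i$ will pay to win rather than see buyer~$j$ win is
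\begin{equation}\label{eq:w}
w_{i,j} \ =\ v_i(x_i+1)+u_i(x+e_i)-u_i(x+e_j).
\end{equation}
If buyer~$k$ wins at price $p$, then the vector of forward utilities is
\begin{equation}\label{eq:u}
u(x) \ =\ u(x+e_k)+\big(v_k(x_k+1)-p\big)\,e_k .
\end{equation}

\subsection{Dropout Bids and Tie-Breaking Rules}\label{sec:dropout}
The winner and price at a node are defined by an ascending price mechanism~\cite{PST12,NPV19}.
A price $p$ rises from zero. Buyer~$i$ stays while $w_{i,j}>p$ for some other buyer~$j$ who is still present, and otherwise she leaves.
One departure may trigger others at the same price. The price at which a buyer leaves is her {\em dropout bid}.

The item sells at the largest dropout bid $p^*$. Let $S^*$ be the set of buyers with that dropout bid.
The {\em overbidding graph} has vertex set $S^*$ and an arc $i\to j$ whenever $w_{i,j}>p^*$.
It is acyclic, since no buyer on a cycle could be the first of that cycle to leave.
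A {\em tie-breaking rule} is a function $\tau$ that assigns to each labelled directed acyclic graph one of its {\em sources}, that is,
a vertex with no incoming arc. The winner is the source that $\tau$ assigns to the overbidding graph.

By backward induction, $\tau$ thus determines a winner and a price at every node. This is the {\em dropout-bid equilibrium}.
Its {\em price trajectory} is the sequence of prices on the path from the node $(0,\dots,0)$.

The same outcomes serve for first-price and second-price auctions. Indeed, let $k$ be the winner.
Then $w_{j,k}\le p^*$ for every $j\ne k$, because $k$ is a source and any buyer outside $S^*$ left while $k$ was present.
If $p^*>0$ then $w_{k,j}\ge p^*$ for some other $j\in S^*$, because $k$ stayed until $p^*$.
Let $k$ and this $j$ bid $p^*$, let the rest bid zero, and award the tie to $k$. (If $p^*=0$, all bid zero and $k$ is awarded the tie.)
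In either format $k$ pays $p^*$, no loser gains by outbidding $k$, and $k$ does not gain by conceding to $j$.
So the outcomes are subgame perfect in both formats, and one calculation covers both.

\subsection{Solving a Single Round}\label{sec:round}
In the final round $w_{i,j}=v_i(x_i+1)$, so the price is the second-highest marginal value.
A buyer whose marginal value is strictly highest wins and gains the difference. Every other forward utility is zero.

Call a buyer {\em sated} at a node if all her remaining marginal values are zero.
Such a buyer has forward utility zero and leaves at price zero. To see this, assume inductively that her forward utility is zero at each child.
Then \eqref{eq:w} gives $w_{i,j}=0$ for all $j$, so she leaves at once and can win only at price zero.

Every earlier round of the five-item auction that we need is of one of three kinds. Let $H$ be the graph
\[
2\ \longrightarrow\ 1\ \longleftarrow\ 3,
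\]
whose sources are $2$ and $3$.

\begin{lemma}\label{lem:round}
In each case below, suppose that all buyers not mentioned are sated.
\begin{itemize}
\item[(a)] If $w_{i,j}>w_{j,i}>0$, then buyer~$i$ wins at price $w_{j,i}$.
\item[(b)] If $w_{3,1}=w_{3,2}=r>0$, $\ w_{1,2}\ge w_{2,1}\ge r$ and $w_{2,3}>r$, then the price is $w_{2,1}$.
Whatever the tie-breaking rule, the forward utilities are those obtained when Buyer~$1$ wins.
\item[(c)] If $w_{1,2}=w_{1,3}=r>0$ and $\max(w_{2,3},w_{3,2})<r<\min(w_{2,1},w_{3,1})$, then buyer $\tau(H)$ wins at price~$r$.
\end{itemize}
\end{lemma}
\begin{proof}
In each case the sated buyers leave at price zero while the others keep one another in, so the sated buyers can be ignored.

(a) Both buyers stay until the price reaches $w_{j,i}$, and the overbidding graph is $i\to j$.

(b) Buyers~$1$ and $2$ keep each other in below $w_{2,1}$, and Buyer~$3$ leaves at $r\le w_{2,1}$. So the price is $w_{2,1}$.
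Buyer~$3$ does not win: either she left at a lower price, or the price is $r$ and there is an arc $2\to 3$.
If $w_{1,2}>w_{2,1}$, the arc $1\to 2$ makes Buyer~$1$ the winner. Otherwise the price equals both $w_{1,2}$ and $w_{2,1}$,
so Buyers~$1$ and $2$ are indifferent as to which of them wins. So is Buyer~$3$, since $w_{3,1}=w_{3,2}$.

(c) All three stay below $r$. At $r$, Buyer~$1$ leaves and the other two follow. The overbidding graph is $H$.
\end{proof}

\section{A Five-Item Auction with Non-Monotonic Prices}\label{sec:example}
Our goal is the main theorem of~\cite{NPV19}, in the following form.

\begin{theorem}\label{thm:main}
For every $n\ge 3$ and every tie-breaking rule $\tau$, there is a sequential auction with $n$ buyers, five items and weakly decreasing
marginal valuations whose dropout-bid equilibrium has price trajectory $12,14,8,4,0$.
This holds for both first-price and second-price auctions.
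\end{theorem}

In this section we treat three buyers and the rules with $\tau(H)=3$. The marginal valuations are
\begin{equation}\label{eq:values}
v_1=(27,27,27,0,0),\qquad v_2=(23,23,0,0,0),\qquad v_3=(21,20,0,0,0).
\end{equation}
The reason for the price rise is as follows. Buyers~$2$ and $3$ want four items between them, so Buyer~$1$ can wait and take the fifth for free.
While she waits she sets the price, by bidding the extra profit she would make if she entered early.
If she won the first item, she would go on to buy two more at $21$ each, so she bids $2(27-21)=12$.
After Buyer~$3$ has won an item, those two further items would cost only $20$ each, so she bids $2(27-20)=14$.
Buyer~$2$ lets Buyer~$3$ pay both prices, since her own turn comes later and is cheaper.

\begin{theorem}\label{thm:example}
If $\tau(H)=3$, then the five-item auction \eqref{eq:values} has price trajectory $12,14,8,4,0$.
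\end{theorem}
\begin{proof}
We write a node as $x_1x_2x_3$. Lemma~\ref{lem:round} never refers to a child reached by a sated buyer winning,
so we need only nodes with $x_1\le 3$ and $x_2,x_3\le 2$.
In each table, the $w_{i,j}$ come from \eqref{eq:w} and $u(x)$ comes from \eqref{eq:u}, using only nodes already solved.

\medskip
\noindent{\bf Step 1: The final round.} Comparing marginal values gives:
\[
\begin{array}{c|cccccccc}
x & 310 & 301 & 220 & 211 & 202 & 121 & 112 & 022\\ \hline
u(x) & (0,2,0) & (0,3,0) & (6,0,0) & (4,0,0) & (4,0,0) & (7,0,0) & (4,0,0) & (27,0,0)
\end{array}
\]
At $022$, Buyer~$1$ wins at price $0$.

\medskip
\noindent{\bf Step 2: One buyer is sated.} In each row Lemma~\ref{lem:round}(a) applies, and buyer~$i$ beats buyer~$j$.
\[
\begin{array}{c|c|c|l|l|c}
x & i,\ j & x+e_i,\ x+e_j & w_{i,j} & w_{j,i}\ \text{(price)} & u(x)\\ \hline
300 & 2,\ 3 & 310,\ 301 & 23+2-3=22  & 21+0-0=21   & (0,4,0)\\
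120 & 1,\ 3 & 220,\ 121 & 27+6-7=26  & 21+0-0=21   & (12,0,0)\\
102 & 1,\ 2 & 202,\ 112 & 27+4-4=27  & 23+0-0=23   & (8,0,0)\\
021 & 3,\ 1 & 022,\ 121 & 20+0-0=20  & 27+7-27=7   & (27,0,13)\\
020 & 3,\ 1 & 021,\ 120 & 21+13-0=34 & 27+12-27=12 & (27,0,22)\\
012 & 2,\ 1 & 022,\ 112 & 23+0-0=23  & 27+4-27=4   & (27,19,0)\\
002 & 2,\ 1 & 012,\ 102 & 23+19-0=42 & 27+8-27=8   & (27,34,0)
\end{array}
\]

\medskip
\noindent{\bf Step 3: No buyer is sated and Buyer~$1$ holds an item.}
In each row, Buyer~$3$ has forward utility zero at all three children. Hence $w_{3,1}=w_{3,2}=r$, where $r=v_3(x_3+1)$.
Each row also has $w_{1,2}\ge w_{2,1}\ge r$ and $w_{2,3}>r$, so Lemma~\ref{lem:round}(b) applies.
\[
\begin{array}{c|c|l|l|c|l|c}
x & \text{children} & w_{1,2} & w_{2,1}\ \text{(price)} & r & w_{2,3} & u(x)\\ \hline
210 & 310,\ 220,\ 211 & 27+0-6=21  & 23+0-2=21 & 21 & 23+0-0=23 & (6,2,0)\\
201 & 301,\ 211,\ 202 & 27+0-4=23  & 23+0-3=20 & 20 & 23+0-0=23 & (7,3,0)\\
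111 & 211,\ 121,\ 112 & 27+4-7=24  & 23+0-0=23 & 20 & 23+0-0=23 & (8,0,0)\\
200 & 300,\ 210,\ 201 & 27+0-6=21  & 23+2-4=21 & 21 & 23+2-3=22 & (6,4,0)\\
110 & 210,\ 120,\ 111 & 27+6-12=21 & 23+0-2=21 & 21 & 23+0-0=23 & (12,2,0)\\
101 & 201,\ 111,\ 102 & 27+7-8=26  & 23+0-3=20 & 20 & 23+0-0=23 & (14,3,0)\\
100 & 200,\ 110,\ 101 & 27+6-12=21 & 23+2-4=21 & 21 & 23+2-3=22 & (12,4,0)
\end{array}
\]
No price or utility found so far depends on $\tau$.

\medskip
\noindent{\bf Step 4: No buyer is sated and Buyer~$1$ holds nothing.}
In each row, Buyer~$1$ has forward utility $27$ at both children where she has lost. Hence $w_{1,2}=w_{1,3}=r$, where $r=u_1(x+e_1)$.
Each row also has $w_{2,3},w_{3,2}<r<w_{2,1},w_{3,1}$. So Lemma~\ref{lem:round}(c) applies and, as $\tau(H)=3$, Buyer~$3$ wins at price $r$.
\[
\begin{array}{c|c|cc|c|cc|c}
x & \text{children} & w_{2,3} & w_{3,2} & r\ \text{(price)} & w_{2,1} & w_{3,1} & u(x)\\ \hline
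011 & 111,\ 021,\ 012 & 4 & 7  & 8  & 23 & 20 & (27,19,12)\\
010 & 110,\ 020,\ 011 & 4 & 11 & 12 & 21 & 33 & (27,19,21)\\
001 & 101,\ 011,\ 002 & 8 & 8  & 14 & 39 & 20 & (27,34,6)\\
000 & 100,\ 010,\ 001 & 8 & 6  & 12 & 38 & 27 & (27,34,15)
\end{array}
\]
Following the winners from $000$ gives the equilibrium path and its prices:
\[
000\ \xrightarrow{\ 12\ }\ 001\ \xrightarrow{\ 14\ }\ 002\ \xrightarrow{\ 8\ }\ 012\ \xrightarrow{\ 4\ }\ 022\ \xrightarrow{\ 0\ }\ 122. \qedhere
\]
\end{proof}

\section{Arbitrary Tie-Breaking Rules}\label{sec:general}

\subsection{Decreasing Marginal Valuations}
The general case now needs only the exchange of labels used in~\cite{NPV19}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Give Buyers~$4,\dots,n$, if there are any, value zero for every item. They are sated at every node, so the proof of
Theorem~\ref{thm:example} is unaffected. This settles the case $\tau(H)=3$.

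Otherwise $\tau(H)=2$, and we exchange the valuations of Buyers~$2$ and $3$ in \eqref{eq:values}.
The proof of Theorem~\ref{thm:example} used $\tau$ only through $\tau(H)$, and $H$ is symmetric in $2$ and $3$.
So that proof applies with the two names exchanged, and it gives the same prices.
By Section~\ref{sec:dropout}, these are the prices in both auction formats.
\end{proof}

\subsection{Unrestricted Valuations: One Auction for All Rules}
If items may be complements, there is a still smaller example, and it needs no relabelling.

\begin{theorem}\label{thm:three}
Consider three items and three buyers with the (not weakly decreasing) marginal valuations
$v_1=(0,0,10)$, $v_2=(2,2,0)$ and $v_3=(0,3,0)$. Under every tie-breaking rule, the dropout-bid equilibrium has price trajectory $3,4,2$.
\end{theorem}
\begin{proof}
In the final round we have
\[
u(200)=(8,0,0),\quad u(110)=u(002)=(0,2,0),\quad u(101)=u(011)=(0,0,1),\quad u(020)=(0,0,0),
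\]
and the price at $200$ is $2$. The ascending mechanism solves the other four nodes as follows.
\[
\begin{array}{c|cc|cc|cc|c|c|c}
x & w_{1,2} & w_{1,3} & w_{2,1} & w_{2,3} & w_{3,1} & w_{3,2} & \text{dropout bids} & \text{winner} & u(x)\\ \hline
100 & 8 & 8 & 4 & 4 & 1 & 1 & (4,4,1) & 1 & (4,0,0)\\
010 & 0 & 0 & 0 & 2 & 1 & 1 & (0,1,1) & 2 & (0,1,0)\\
001 & 0 & 0 & 2 & 0 & 2 & 2 & (0,0,0) & 3 & (0,2,3)\\
000 & 4 & 4 & 3 & 1 & 3 & 3 & (3,3,3) & 1 & (1,0,0)
\end{array}
\]
In each row the listed winner has an arc to every other vertex of the overbidding graph, so she is its only source.
Hence, under every rule, Buyer~$1$ wins all three items, at prices $3$, $4$ and $2$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
The failure of declining prices with three buyers can be verified by hand. Five items suffice with weakly decreasing
marginal valuations, and three suffice without that restriction. As in~\cite{NPV19}, the example with decreasing marginal valuations
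is labelled to suit the tie-breaking rule. We have not determined whether a single three-buyer auction with such valuations
can serve for every rule.

\end{document}
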